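# Front-door Adjustment Without Knowing the Children of the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door adjustment recovers a causal effect despite unobserved confounding of treatment and outcome. Shah, Shanmugam and Kocaoglu (2023) showed that it can be justified without the causal graph, by three conditional independence tests and a complete list of the treatment's children. We ask what such tests establish when the list is wrong or missing. We show that their formula remains causally valid for any list that passes the tests: it gives the effect transmitted through the listed variables. We then characterize the mediated effects that can be identified from independences alone when the treatment is known only to cause the outcome and to be confounded with it. The paths from treatment to outcome split into *channels*. All channels but one can be given separate treatment values, with an explicit adjustment formula, and no finer intervention can be certified. There is consequently a largest certifiable effect. It requires no list of children, and it equals the total effect whenever the earlier criterion would succeed with the correct list.

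## 1 Introduction

When a treatment $t$ and an outcome $y$ share an unobserved cause, covariate adjustment cannot recover the effect of $t$ on $y$. Suitable post-treatment variables $\mathbf m$ may still recover it through the *front-door formula* (Pearl, 1995):

$$
\Phi_{\mathbf m}(\tau)=\sum_{\mathbf m}P(\mathbf m\mid t=\tau)\sum_{\tau'}P(y\mid \mathbf m,t=\tau')\,P(t=\tau').
$$

Choosing $\mathbf m$ ordinarily requires the causal graph. Shah et al. (2023) need much less. They assume that $t$ is an ancestor of $y$, that the two are confounded, and that the set $\mathbf b$ of all children of $t$ is known. They search for a set $\mathbf z=(\mathbf z^{(i)},\mathbf z^{(o)})$ satisfying the d-separations

$$
\mathbf b\perp y\mid t,\mathbf z,\qquad \mathbf z^{(i)}\perp t,\qquad \mathbf z^{(o)}\perp t\mid \mathbf b,\mathbf z^{(i)}, \tag{1}
$$

and prove that $\Phi_{\mathbf z}$ and $\Phi_{\mathbf b\cup\mathbf z^{(i)}}$ then equal $P(y\mid do(t=\tau))$.

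Their argument draws information from the *presence* of a confounder. Any other arrow into $t$ forms a collider with the confounding edge, and (1) can detect that collider. The list of children is the costly assumption, since an expert can easily overlook one. This leads to our question: *how much of the causal effect can independence tests identify from the fact of confounding, when no child of the treatment is named?*

**Contributions.**

- We determine what the formula estimates when $\mathbf b$ is an arbitrary set satisfying (1) (Theorem 1).
- We give an adjustment formula for path-specific effects that can be read from any suitable graph whose d-separations hold, even if that graph is causally wrong (Theorem 2).
- We prove that, for effects through mediators, no criterion consisting of d-separations identifies more (Theorem 3).
- We show that the largest such effect can be computed from the Markov equivalence class, and that it recovers every total effect obtainable from (1) (Theorem 4).

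Shah et al. close by asking whether a partial list of children could suffice. Under their other two assumptions, we find that a partial list never guarantees the total effect, while the largest certifiable effect needs no list.

### 1.1 Related Work

**Path-specific effects with a known graph:** Pearl (2001) defined path-specific effects. Their identification is obstructed by recanting witnesses (Avin et al., 2005) and recanting districts (Shpitser, 2013). Shpitser and Tchetgen Tchetgen (2016) allow some paths to keep the natural treatment value. Fulcher et al. (2020) showed that, in the presence of a direct effect, the front-door formula gives an indirect effect. They assume the required absence of mediator confounding, whereas we derive it from tests. For the true graph, our formula is an instance of this theory and of the factorization of Tian and Pearl (2002). What is new is its validity and completeness when the graph is unknown.

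**Front-door criteria:** Wu and Robeva (2026) weakened Pearl's conditions, and Freni et al. (2026) found necessary and sufficient ones for a known graph. Van der Zander et al. (2026) extended these results to partial ancestral graphs (PAGs). Jaber et al. (2019) gave a complete identification algorithm for PAGs. These works concern total effects, which a PAG never identifies in our setting (Section 3.5).

**Testable identification:** Entner et al. (2013) certify back-door sets using pre-treatment variables. Bhattacharya and Nabi (2022) test front-door assumptions with a designated mediator and an anchor variable. Huber et al. (2024) test mediation assumptions with instruments. We assign no role to any variable other than $t$ and $y$.

## 2 Preliminaries and Problem Formulation

**Notation.** Graphs have directed and bidirected edges and no directed cycles. We write $\mathrm{An}(S)$ for the ancestors of $S$, including $S$, and $\perp$ for d-separation. A *district* is a connected component of the bidirected edges. Two vertices are *inseparable* if no set d-separates them.

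**Semi-Markovian model.** The observed variables $V$ take finitely many values, and $t$ takes at least two. Each is a function of its parents in a graph $G$ and of some mutually independent unobserved variables. Observed variables that share an unobserved argument are joined by a bidirected edge. We assume that the observed distribution $P$ is strictly positive. As in Shah et al., hypotheses are stated as d-separations, which faithfulness makes testable.

### 2.1 Path-specific effects

A *labeling* $\alpha$ is defined on a set $W$ with $y\in W\subseteq V\setminus\{t\}$. It gives each member of $W$ either a treatment value or the symbol $\star$, which stands for the value that $t$ takes naturally. The *label* of a path from $t$ to $y$ is the value of $\alpha$ at its first vertex in $W$. A labeling can therefore be specified without knowing the graph.

The outcome $y_\alpha$ results when each directed path from $t$ to $y$ transmits its label. Formally, expand the equation for $y$ recursively. Each occurrence of $t$ in the expansion corresponds to a directed path, and we replace it by that path's label. Three cases will recur.

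- If $W=\{y\}$ and $\alpha(y)=\tau$, then $y_\alpha$ has law $P(y\mid do(t=\tau))$.
- If $\alpha=\tau$ on $\mathbf m$ and $\alpha(y)=\star$, we write $y_{\mathrm{via}\,\mathbf m}(\tau)$. The treatment is changed only along paths that meet $\mathbf m$. This is the counterfactual of Fulcher et al.
- If $\alpha=\star$ on $\mathbf m$ and $\alpha(y)=\tau$, we write $y_{\mathrm{off}\,\mathbf m}(\tau)$. The treatment is changed only along paths that avoid $\mathbf m$.

### 2.2 Certification by independence tests

We keep two of the three assumptions of Shah et al.

**Assumption 1.** $t$ is an ancestor of $y$.

**Assumption 2.** The graph contains $t\leftrightarrow y$.

Let $\mathcal K(G)$ be the set of graphs on $V$ that satisfy both assumptions and every d-separation of $G$.

**Definition 1.** A labeling $\alpha$ is *certifiable* if any two models with graphs in $\mathcal K(G)$ and the same observed distribution give $y_\alpha$ the same law.

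Consider any sound rule of the form "if these d-separations hold, then this formula is valid", such as the one based on (1). If it applies to $G$, it applies throughout $\mathcal K(G)$. It can therefore identify only certifiable effects.

## 3 Front-door Adjustment Without Known Children

We first treat a single candidate set. We then give the general formula, its completeness, and an algorithm.

### 3.1 Adjustment with an arbitrary candidate set

The following result is proved in Appendix B.

**Theorem 1 (Front door or back door).** *Let $G$ be any graph and let $\mathbf m\subseteq V\setminus\{t,y\}$. Suppose every $v\in\mathbf m$ satisfies*

$$
v\perp y\mid t,\ \mathbf m\setminus\{v\}\qquad\text{or}\qquad v\perp t\mid \mathbf s\ \text{ for some }\mathbf s\subseteq\mathbf m\setminus\{v\}. \tag{2}
$$

*Then at least one of the following holds:*

*(a) for all $\tau$, the law of $y_{\mathrm{via}\,\mathbf m}(\tau)$ is $\Phi_{\mathbf m}(\tau)$;*

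*(b) for all $\tau$, the law of $y_{\mathrm{off}\,\mathbf m}(\tau)$ is $\sum_{\mathbf m}P(y\mid\mathbf m,t=\tau)P(\mathbf m)$.*

*Statement (a) holds under Assumption 2. It also holds if $\mathbf m$ meets every directed path from $t$ to $y$ and $t\not\perp y\mid\mathbf m$.*

Suppose that (1) holds for some set $\mathbf b$, which may omit children of $t$ and include non-children. Then $\mathbf m=\mathbf b\cup\mathbf z$ satisfies (2). By (1), a directed path from $t$ cannot reach $\mathbf z^{(i)}$, and it can reach $\mathbf z^{(o)}$ only through $\mathbf b$. Hence $y_{\mathrm{via}\,\mathbf m}=y_{\mathrm{via}\,\mathbf b}$.

The first statement of (1) lets us sum $\mathbf b$ out of $\Phi_{\mathbf m}$, and the third lets us sum out $\mathbf z^{(o)}$ instead (compare the removal rules of Freni et al., 2026). Under Assumption 2 we obtain

$$
\text{law of }y_{\mathrm{via}\,\mathbf b}(\tau)=\Phi_{\mathbf z}(\tau)=\Phi_{\mathbf b\cup\mathbf z^{(i)}}(\tau).
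$$

When $\mathbf b$ contains all children of $t$, this is Theorem 2 of Shah et al. In that case Assumption 2 can also be replaced by the testable dependence $t\not\perp y\mid\mathbf m$.

**Remark 1.** In their German Credit analysis, Shah et al. take disagreement between their two estimates as a sign of a missing child. The two formulas coincide whenever (1) holds, whatever the children are. Disagreement thus indicates estimation error or a failure of (1), and agreement does not confirm the list.

### 3.2 Adjustment along channels

The *closure* of a graph is obtained by adding

- $u\to v$ whenever $u$ is an ancestor of $v$ and the two are inseparable, and
- $u\leftrightarrow v$ whenever $u$ and $v$ lie in one district of the subgraph on $\mathrm{An}(u,v)$.

This changes no d-separation (Fact 2).

Consider a graph on a set $A\subseteq V$ that contains $t\leftrightarrow y$ and in which every vertex is an ancestor of $y$. If all its d-separations hold in $G$, we call its closure $H$ a *working graph* for $G$. Its edges need not be causally correct.

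**Definition 2 (Channels).** Let $N$ be the set of neighbors of $t$ in $H$. Two members of $N$ are *linked* if they are adjacent, or if both are children of $t$ and lie in one district of $H$. The *channels* are the connected components of $N$ under links. The channel $K_0$ that contains $y$ is *confounded*. The others are *free*.

For $v\in A$, let $\kappa(v)$ be the channel containing those children of $t$ that lie in the district of $v$. If there are none, put $\kappa(v)=K_0$. Order $A$ topologically in $H$, starting with $\mathrm{An}_H(t)=\mathbf x\cup\{t\}$ and continuing with $v_1,\dots,v_k=y$. The next result is proved in Appendix C.

**Theorem 2 (Channel adjustment).** *Let $G$ satisfy Assumption 2 and let $H$ be a working graph for $G$. Give each channel $K$ a label $a_K$, with $a_{K_0}=\star$, and let $\alpha$ be the resulting labeling of $N$. Then the law of $y_\alpha$ is*

$$
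\sum_{\tau',\,\mathbf x,\,v_1,\dots,v_{k-1}}P(\mathbf x,t=\tau')\prod_{j=1}^kP(v_j\mid \mathbf x,v_1,\dots,v_{j-1},\,t=\tau_j), \tag{3}
$$

*where $\tau_j=\tau'$ if $a_{\kappa(v_j)}=\star$, and $\tau_j=a_{\kappa(v_j)}$ otherwise.*

### 3.3 Completeness

Now let $G$ satisfy both assumptions, and let $H$ be the closure of its subgraph on $\mathrm{An}(y)$. By the channels of $G$ we mean those of this $H$.

A *route* is a collider-free path from $t$ to $y$ in $H$. It belongs to the channel of its second vertex. Routes include back-door paths, because such a path may be causal in another graph of $\mathcal K(G)$. A labeling *respects the channels* if the routes in each channel share one label, and that label is $\star$ for $K_0$.

**Theorem 3 (Completeness).** *Let $G$ satisfy Assumptions 1 and 2.*

*(a) Every certifiable labeling respects the channels of $G$.*

*(b) Suppose $W\subseteq\mathrm{An}(y)$ and $\alpha=\star$ on $W\cap\mathrm{An}(t)$. If $\alpha$ respects the channels, then it is certifiable. The law of $y_\alpha$ is (3), where $a_K$ is the common label of the routes in $K$.*

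The proof is in Appendix D. In particular, let $\mathbf m$ be any set of mediators, meaning interior vertices of directed paths from $t$ to $y$. **The effect through $\mathbf m$ is certifiable if and only if, in every channel, $\mathbf m$ meets all of the routes or none.** In $K_0$ only "none" is possible, since the edge $t\leftrightarrow y$ is a route.

### 3.4 Algorithm for the largest certifiable effect

Fix a value $\tau$. For a graph $F$ satisfying both assumptions, let $\beta_F$ give the label $\tau$ to the free channels of $F$ and $\star$ to its confounded channel. Write $y_{\mathrm{free}}(\tau)=y_{\beta_G}$. The following is proved in Appendix E.

**Theorem 4 (The largest certifiable effect).** *Let $G$ satisfy Assumptions 1 and 2.*

*(a) If some certifiable labeling gives a directed path of $G$ a label other than $\star$, then $\beta_G$ gives it the label $\tau$.*

*(b) If $F$ satisfies both assumptions and is Markov equivalent to $G$, then $\beta_F$ and $\beta_G$ agree on every directed path from $t$ to $y$ in $G$.*

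*(c) If some set satisfying (2) meets all these paths, then $y_{\mathrm{free}}(\tau)$ has law $P(y\mid do(t=\tau))$. This holds in particular if (1) is satisfied by the true set of children.*

Theorems 2 and 4(b) justify the following procedure.

> **Algorithm 1: Adjustment without known children**
>
> **Input:** $t$, $y$, $\tau$, $P$, and the Markov equivalence class of $G$.
>
> 1. Choose any graph $F$ in the class that satisfies Assumptions 1 and 2.
> 2. Restrict $F$ to $\mathrm{An}_F(y)$, take the closure, and find the channels.
> 3. Evaluate (3) with $a_K=\tau$ for every free channel.
>
> **Output:** the law of $y_{\mathrm{free}}(\tau)$.

### 3.5 Relation to PAG-based algorithms

Under the two assumptions, $t\to y$ belongs to the closure of $G$. Adding this edge preserves all d-separations and all existing children of $t$, and it makes the total effect unidentifiable (Lemma 3(i)). So a PAG never identifies the total effect here, even when supplemented with a partial list of children. This explains why the PAG algorithm has no successes in the simulations of Shah et al.

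**Remark 2.** Step 1 can be carried out on the PAG using published results. Turn every edge $\circ\!\!\to$ into $\to$. Orient the edges with two circles acyclically, with no unshielded collider and no new arrowhead at $t$. This gives a maximal ancestral graph in the class (Zhang, 2008a; Maathuis and Colombo, 2015).

Under our assumptions, the PAG edge between $t$ and $y$ is neither into $t$ nor visible. It therefore becomes an invisible edge $t\to y$ (Perković et al., 2018). Adding a confounder to one invisible edge preserves the equivalence class (Zhang, 2008b). Steps 1 and 2 thus take polynomial time given the PAG. None of our theorems depends on this remark.

## 4 Examples

**An overlooked child.** Let $G$ consist of $t\leftrightarrow y$ and the paths $t\to c_1\to o_1\to y$ and $t\to c_2\to o_2\to y$. The incomplete list $\mathbf b=\{c_1\}$ satisfies (1) with $\mathbf z=\mathbf z^{(o)}=\{o_1\}$. Both formulas of Shah et al. then return the effect through $c_1$ alone. Algorithm 1 finds the free channels $\{c_1\}$ and $\{c_2\}$ and returns the total effect.

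**A total effect beyond (1).** Add $x\to t$ and $x\to w\to c_1$. The channels are $\{c_1\}$, $\{c_2\}$ and $K_0=\{x,y\}$. With values $a_1,a_2$ on the free channels, (3) becomes

$$
\sum P(x,\tau')\,P(w\mid x)\,P(c_1\mid w,a_1)\,P(o_1\mid c_1)\,P(c_2\mid a_2)\,P(o_2\mid c_2)\,P(y\mid x,o_1,o_2,\tau').
$$

Taking $a_1=a_2$ gives the total effect, and taking $a_1\ne a_2$ separates the two mechanisms.

Here (1) fails even for the correct list. The route $t\leftarrow x\to w\to c_1\to o_1\to y$ lies in $K_0$ and meets $\mathbf b$. If (1) held, Theorem 1 would certify a labeling that Theorem 3(a) excludes.

**A partial effect.** Add also $t\to q\to y$. Then $q$ joins $K_0$. Algorithm 1 returns the effect along $t\to c_1$ and $t\to c_2$, while $q$ continues to receive the natural treatment.

## 5 Conclusion and Discussion

The assumptions of Shah et al. play different roles. Confounding gives the adjustment formula a causal meaning. The list of children guarantees that the identified effect is the whole effect. Without the list, the channels describe exactly which mediated effects can be certified. The output of Algorithm 1 is the total effect whenever no true child of $t$ lies in the confounded channel of $G$.

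Our completeness theorem concerns criteria that consist of independences. A criterion that also requires dependences can identify more, for example by using a relevant instrument for a mediator. We do not characterize such criteria. Our results are also at the population level. Weak confounding can make violations of the tested independences hard to detect, and we give no finite-sample guarantee.

# Appendix

## A Preliminaries about mixed graphs

A set $X$ is *ancestral* if $X=\mathrm{An}(X)$. A *sink* of $X$ is a vertex of $X$ with no child in $X$. A *block* of $X$ is a district of the subgraph on $X$ together with its parents. A sink belongs only to the block of its own district.

A *collider path* is a path whose interior vertices are all colliders, and a single edge counts as one. When all other vertices are conditioned on, the open paths between two vertices are exactly the collider paths. Deleting edges preserves d-separations.

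**Fact 1** (Richardson, 2003). $S\perp S'\mid Z$ holds if and only if $Z$ separates $S$ from $S'$ in the undirected graph on $X=\mathrm{An}(S\cup S'\cup Z)$ that joins two vertices when they share a block of $X$.

**Fact 2 (Closure).** A graph and its closure have the same d-separations. In the closure, the following are equivalent:

- $u$ and $v$ are adjacent;
- they are inseparable;
- they are not d-separated by $\mathrm{An}(u,v)\setminus\{u,v\}$.

Under Assumptions 1 and 2, the closure contains $t\to y$. Moreover, for $x\neq y$, the edge $x\to t$ implies $x\to y$, and $x\leftrightarrow t$ implies $x\leftrightarrow y$.

*Proof.* By Fact 1, each of the last two conditions says that $u$ and $v$ share a block of $\mathrm{An}(u,v)$. If $u\in\mathrm{An}(v)$, this is the block of the district of $v$. If neither is an ancestor of the other, both are sinks and lie in one district. So every inseparable pair receives an edge, and no added edge changes an ancestral set, its districts, or its blocks. The remaining claims hold because $t$ and $y$ share a district in every ancestral set containing $y$. ∎

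Consequently, in a working graph, every neighbor of $t$ that is not a child of $t$ is a parent of $y$ and lies in $K_0$.

**Fact 3 (Projection).** Let $A\supseteq W\cup\{t\}$. Substituting the equations of the variables outside $A$ gives a model for the *latent projection* of $G$ on $A$. This graph has an edge for each collider-free path between vertices of $A$ whose interior lies outside $A$, with the same end marks. It has the same d-separations among $A$ as $G$ (Richardson et al., 2023). The outcome $y_\alpha$ is unchanged, because a path's label depends only on its vertices in $A$.

**Fact 4 (Splitting).** Following the expanded graphs of Robins et al. (2020), move some edges $t\to c$ to new parentless copies of $t$, drawn independently and uniformly. Write $P^\circ$ for the law of this model. No copy is an ancestor of $t$, so $t$ keeps its natural value. Conditioning on the copies transmits their values along the moved edges. Given that $t$ and all copies equal $\tau$, the law of $V$ is $P(\,\cdot\mid t=\tau)$, since the two systems of equations then coincide.

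## B Proof of Theorem 1

By Fact 3, assume $V=\mathbf m\cup\{t,y\}$. We begin with two observations.

1. *No collider path joins $y$ to a neighbor $c\in\mathbf m$ of $t$.* Such a $c$ is inseparable from $t$, so it satisfies the first condition in (2).
2. *Every two-edge path $t,y,v$ with $v\in\mathbf m$ has a collider at $y$.* Otherwise $v$ violates both conditions in (2).

**Case 1: some edge between $t$ and $y$ has an arrowhead at $t$.** By observation 1, every edge between $t$ and $\mathbf m$ has the form $t\to c$. Move all of them to one copy $t^\circ$. The only remaining neighbor of $t$ is $y$, so observation 2 gives $t\perp(\mathbf m,t^\circ)$. Observation 1 gives $y\perp t^\circ\mid t,\mathbf m$. Hence

$$
P^\circ(y\mid t^\circ=\tau)=\sum_{\mathbf m,\tau'}P(t=\tau')\,P^\circ(\mathbf m\mid t=t^\circ=\tau)\,P^\circ(y\mid\mathbf m,\,t=t^\circ=\tau').
$$

By Fact 4, this is (a).

**Case 2: no such edge exists.** Move $t\to y$, if present, to a copy $t^\circ$. If this edge is present, observation 2 shows that $y$ has no children. In either case $\mathbf m$ does not depend on $t^\circ$. Observation 1 gives $y\perp t\mid\mathbf m,t^\circ$. Hence

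$$
P^\circ(y\mid t^\circ=\tau)=\sum_{\mathbf m}P(\mathbf m)\,P^\circ(y\mid\mathbf m,\,t=t^\circ=\tau),
$$

which is (b).

Assumption 2 places us in Case 1. Finally, if $t\not\perp y\mid\mathbf m$, a collider path joins $t$ and $y$, and by observation 1 it is a single edge. If $\mathbf m$ meets every directed path from $t$ to $y$, this edge is not $t\to y$. We are again in Case 1. ∎

## C Proof of Theorem 2

By Fact 3, assume $V=A$. Ancestral sets and sinks refer to $H$ throughout this section. Since the d-separations of $H$ hold in $G$, Fact 2 gives:

> (†) If a collider-free path of $G$ joins $u$ and $v$ and has no interior vertex in $\mathrm{An}_H(u,v)$, then $u$ and $v$ are adjacent in $H$.

We use two lemmas, proved below.

**Lemma 1.** *Let $X$ be ancestral with $t\in X$. Let $t,w_1,\dots,w_r$ be a collider-free path of $G$ with $w_r\in X$ and $w_1,\dots,w_{r-1}\notin X$. Then $w_1$ and $w_r$ belong to $N$ and lie in the same channel.*

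**Lemma 2.** *Let $X$ be ancestral with $t\in X$. Let $w_1,\dots,w_r$ be distinct vertices of $X\setminus\{t\}$, where $w_r$ is a sink of $X$. Put $T_j=\{t,w_1,\dots,w_j\}$. Suppose that, for each $j$, no two vertices $u,u'\in T_j$ are d-separated in $G$ by a subset of $X$ containing $T_j\setminus\{u,u'\}$. Then $w_1\in\kappa(w_r)$.*

By (†), all neighbors of $t$ in $G$ belong to $N$. Suppose an edge of $G$ between $c\ne y$ and $t$ has an arrowhead at $t$. Together with $t\leftrightarrow y$, it connects $c$ to $y$ given $A\setminus\{c,y\}$. By Fact 2, $c$ is adjacent to $y$ in $H$, so $c\in K_0$. This is the collider argument of Shah et al.

For each free channel $K$, move the edges $t\to c$ of $G$ with $c\in K$ to a copy $t_K$. Call the result $G^\circ$, and write $t_{K_0}=t$. For every channel $K$, all neighbors of $t_K$ in $G^\circ$ lie in $K$.

**The first factor.** Suppose $K$ is free and a directed path of $G^\circ$ leads from $t_K$ into $\mathrm{An}_H(t)$. Let $w$ be its first vertex in that set. Then $w\ne t$, and $w\in K$ by Lemma 1. But $w$ is not a child of $t$ in $H$, so $w\in K_0$, a contradiction. Thus $(\mathbf x,t)$ does not depend on the copies and has its observed law.

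**The other factors.** Fix $v=v_j$ and put $X=\mathbf x\cup\{t,v_1,\dots,v_j\}$. We claim that in $G^\circ$,

$$
v\perp\{t_K:K\ne\kappa(v)\}\ \big|\ t_{\kappa(v)},\ X\setminus\{t,v\}. \tag{4}
$$

Project $G^\circ$ on $X$ and the copies. If (4) fails, this projection contains a collider path from some $t_K$ with $K\ne\kappa(v)$ to $v$. Its interior contains no copy, because copies have no incoming arrowheads, but it may contain $t$. List the vertices after $t_K$, omitting $t$, as $w_1,\dots,w_r=v$.

The first edge does not end at $t$. It arises from a collider-free path with interior outside $X$, so $w_1\in K$ by Lemma 1.

Now rename $t_K$ as $t$. Each edge becomes an edge of the projection of $G$ on $X$, with the same marks. Any two vertices of $T_i$ are then joined by a collider subpath with interior in $T_i$. For a pair $t,w_l$, take the subpath from the last occurrence of $t$ before $w_l$. Lemma 2 now gives $w_1\in\kappa(v)$, a contradiction. This proves (4).

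By (4), the conditional law of $v_j$ given its predecessors and all the $t_K$ is unchanged when every $t_K$ is set to the value of $t_{\kappa(v_j)}$. By Fact 4 and positivity, that law is the $j$th factor in (3).

On the event $t=\tau'$, the outcome $y_\alpha$ is obtained by setting each copy $t_K$ to $a_K$, with $\star$ read as $\tau'$. The chain rule and summation over $\tau'$ give (3). ∎

### C.1 Proof of Lemma 1

Order $A$ topologically in $H$ with $X$ first. Call $w_j$ a *record* if it precedes all of $w_1,\dots,w_{j-1}$ in this order. Both $w_1$ and $w_r$ are records.

The path vertices between $t$ and a record come after both in the order. So every record belongs to $N$, by (†). Likewise, the path vertices between two consecutive records come after both. Consecutive records are therefore adjacent in $H$, and all records lie in one channel. ∎

### C.2 Proof of Lemma 2

The sets $T_j$ are parametrizing sets in the sense of Hu and Evans (2020), but we argue directly.

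The set $X_j=\mathrm{An}_H(T_j)$ is contained in $X$. By hypothesis, no two vertices of $T_j$ are d-separated by the rest of $X_j$ in $G$, so the same is true in $H$. By Fact 1, any two of them share a block of $X_j$. The sinks of $X_j$ belong to $T_j$ and hence lie in one district. They therefore have a common value of $\kappa$, which we call $k_j$. We show by induction that $w_1\in k_j$.

For $j=1$, Fact 2 gives $w_1\in N$. If $w_1$ is a child of $t$ in $H$, it is a sink of $X_1$ and belongs to $\kappa(w_1)=k_1$. Otherwise $t$ is a sink of $X_1$, and $w_1\in K_0=\kappa(t)=k_1$.

Let $j>1$. If $X_j$ has a sink other than $w_j$, that vertex is also a sink of $X_{j-1}$, so $k_j=k_{j-1}$. Otherwise $X_j=\mathrm{An}_H(w_j)$. By Fact 2, $w_j$ is then adjacent to both $t$ and $w_1$. It is a child of $t$ linked to $w_1$, so $w_1\in\kappa(w_j)=k_j$.

Finally, $w_r$ is a sink of $X_r$, so $k_r=\kappa(w_r)$. ∎

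## D Proof of Theorem 3

We regard a graph on a subset of $V$ as a graph on $V$ with isolated vertices. Then $H\in\mathcal K(G)$. Any subgraph of a member of $\mathcal K(G)$ that retains $t\to y$ and $t\leftrightarrow y$ is again a member.

We need two more lemmas. The first gives versions of the bow, recanting witness and recanting district obstructions (Pearl, 1995; Avin et al., 2005; Shpitser, 2013).

**Lemma 3.** *A labeling is not certifiable if some $F\in\mathcal K(G)$ has one of the following:*

*(i) an edge $t\to y$ whose label is not $\star$;*

*(ii) two directed paths from $t$ to $y$ with the same first edge and different labels;*

*(iii) children $c,c'$ of $t$ joined by a bidirected path in $F-t$ whose vertices are all ancestors of $y$ in $F-t$, such that all directed paths to $y$ beginning $t\to c$ have one label and all those beginning $t\to c'$ have another.*

**Lemma 4.** *Let $F,F'$ be graphs on the same vertices, in each of which all vertices are ancestors of $y$. If $F-y$ and $F'-y$ are Markov equivalent and the block containing $y$ is the same in both graphs, then $F$ and $F'$ are Markov equivalent.*

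### D.1 Proof of part (a)

Let $\alpha$ be certifiable. Lemma 3(i), applied to $H$, gives $\alpha(y)=\star$.

**Step 1: a route $\rho$ whose second vertex $c$ is not a child of $t$ has label $\star$.** Let $F\subseteq H$ consist of $\rho$ and the edges $c\to y$, $t\to y$ and $t\leftrightarrow y$. Form $F'$ by replacing $\rho$ with the directed path from $t$ to $y$ on the same vertex sequence.

Both $F-y$ and $F'-y$ are collider-free paths on the same sequence, so they are Markov equivalent. In both graphs the block containing $y$ is $\{t,c,x,y\}$, where $x$ precedes $y$ on $\rho$. By Lemma 4, $F'\in\mathcal K(G)$. By Lemma 3(ii), $\rho$ has the same label as $t\to c\to y$.

The vertices $t,c,y$ are pairwise inseparable in $G$. So the graph with edges $t\to c\to y$, $t\to y$, $t\leftrightarrow y$ and $c\leftrightarrow y$ belongs to $\mathcal K(G)$. Lemma 3(iii), with $c'=y$, shows that $t\to c\to y$ has label $\star$.

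**Step 2: routes with the same second vertex $c$ share a label $\lambda(c)$.** By Step 1, we may assume that $c$ is a child of $t$. The first edge of such a route has an arrowhead at $c$, so the route continues as a directed path. Replace its first edge by $t\to c$ and apply Lemma 3(ii). Every $c\in N$ is the second vertex of some route, so $\lambda$ is defined on all of $N$.

**Step 3: linked vertices $c,c'$ satisfy $\lambda(c)=\lambda(c')$.** If neither is a child of $t$, this follows from Step 1. Up to symmetry, three cases remain.

*Case A: both are children of $t$ and lie in one district.* By Fact 2, a bidirected path between them can be rerouted through $y$ in place of $t$. Any directed path to $y$ that passes through $t$ can be shortcut to avoid $t$. So Lemma 3(iii) applies to $H$.

*Case B: both are children of $t$, and $c\to c'$.* Keep the edges $t\to c\to c'$, $t\to c'$, $t\to y$, $t\leftrightarrow y$, and one directed path from $c'$ to $y$. Add $c\leftrightarrow c'$. This only merges the block $\{t,c\}$ into a block that already contains it. By Fact 1 the new graph lies in $\mathcal K(G)$, and Lemma 3(iii) applies.

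*Case C: $c$ is a child of $t$, $c'$ is not, and they are adjacent.* Here $\lambda(c')=\star$. If $c$ lies in the district of $y$, then either $c=y$ or Case A applies to $c$ and $y$. In both cases $\lambda(c)=\star$.

Otherwise $c'\to c$ is in $H$. Indeed, if $c'\to t$, then $c'$ is an ancestor of $c$. If $c'\leftrightarrow t$, then $c'\leftrightarrow c$ would put $c$ in the district of $y$, while $c\to c'$ would make $c'$ a child of $t$.

Keep one edge between $t$ and $c'$, the edges $t\to c$, $c'\to c$, $c'\to y$, $t\to y$, $t\leftrightarrow y$, and one directed path from $c$ to $y$. Replace the edge between $t$ and $c'$ by $t\to c'$. With $y$ deleted, this changes no d-separation, by Fact 1. The block containing $y$ remains $\{t,c',x,y\}$, where $x$ precedes $y$ on the chosen path. By Lemma 4 the new graph lies in $\mathcal K(G)$.

Its directed paths from $t$ to $y$ have the vertex sequences of routes of $H$, and so have the same labels. The argument of Case B, with $c$ and $c'$ exchanged, gives $\lambda(c)=\lambda(c')$.

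Thus $\lambda$ is constant on each channel, and $\lambda(y)=\star$. ∎

### D.2 Proof of part (b)

Let $G'\in\mathcal K(G)$. Then $H$ is a working graph for $G'$. Project $G'$ on $A=\mathrm{An}_G(y)$, which contains $W$. Consider a directed path $t=w_0\to w_1\to\cdots\to y$ of this projection. Let $K$ be the channel containing $w_1$, and let $v=w_r$ be the path's first vertex in $W$. By Theorem 2, it suffices to show that $\alpha(v)=a_K$.

Suppose first that $v\in\mathrm{An}_H(t)$, so that $\alpha(v)=\star$. Apply Lemma 1 with $X=\mathrm{An}_H(t)$, stopping the path at its first return to $X$. That vertex is not a child of $t$ in $H$, so $K=K_0$ and $a_K=\star$.

Now suppose that $v\notin\mathrm{An}_H(t)$. Start with $i=0$ and $l=r$, and repeat the following moves while either is possible.

- If some $w_j$ with $i<j<l$ lies in $\mathrm{An}_H(w_i)$, take the first one. By (†), $w_j\to w_i$ is in $H$. Set $i=j$.
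- If some $w_j$ with $i<j<l$ lies in $\mathrm{An}_H(w_l)$, take the last one. By (†), $w_j\to w_l$ is in $H$. Set $l=j$.

When the process stops, $w_i$ and $w_l$ are adjacent in $H$ by (†). The edges found form a collider-free path of $H$ from $t$ to $v$. Its vertices lie in $\mathrm{An}_H(t,v)$, and its interior avoids $W$.

Let $w_j$ be the second vertex of this path. By construction, none of $w_1,\dots,w_{j-1}$ lies in $\mathrm{An}_H(t,w_j)$. Lemma 1 gives $w_j\in K$.

Append a directed path of $H$ from $v$ to $y$. No vertex repeats, because no proper descendant of $v$ lies in $\mathrm{An}_H(t,v)$. The result is a route in $K$ with label $\alpha(v)$. Hence $\alpha(v)=a_K$. ∎

### D.3 Proof of Lemma 3

In each case there are two different labels $\lambda,\lambda'$, where $\lambda'=\star$ in (i). We may assume that $\lambda$ is a treatment value. Let $s$ be the indicator of that value, and read $s(\star)$ as $s$ of the natural treatment.

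We build two models, indexed by $\eta\in\{0,1\}$. In both, $t$ is uniform. Every other observed variable is a bit, equal to its own independent Bernoulli$(1/4)$ noise plus the terms listed below, modulo 2. Thus $P>0$. Edges not mentioned are unused.

**(i)** Let $t$ equal an unobserved variable $u$ shared with $y$. Add $\eta\,(s(t)+s(u))$ to $y$. This term vanishes observationally.

**(ii)** Choose two such paths with the longest common initial segment, and let $u$ be the end of that segment. By maximality, each path's label is determined by its portion up to the vertex after $u$. We may therefore make the two paths coincide from their first meeting after $u$.

On their union, add to each vertex its parents other than $t$. Add $\eta\,s(t)+h$ to their common second vertex, where $h$ is an unobserved fair bit. Replacing $h$ by $h+s(t)$ shows that $P$ does not depend on $\eta$. In $y_\alpha$, the bit $h$ arrives along both paths and cancels.

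**(iii)** Choose a tree in $F-t$, directed towards $y$, that contains all vertices of the bidirected path. Add to each tree vertex its parents in the tree. For each edge of the bidirected path, add one unobserved fair bit to both endpoints. Add $\eta\,s(t)$ to $c$ and to $c'$.

Adding $s(t)$ to all the fair bits converts one model into the other, so $P$ does not depend on $\eta$. In $y_\alpha$, each fair bit occurs twice and cancels.

In all three cases,

$$
y_\alpha=\eta\,\big(s(\lambda)+s(\lambda')\big)+\varepsilon \pmod 2,
$$

where $\varepsilon$ is a sum of noise bits, independent of $t$, with $\Pr(\varepsilon=1)<1/2$. The coefficient of $\eta$ equals 1 with positive probability. So the law of $y_\alpha$ depends on $\eta$. ∎

### D.4 Proof of Lemma 4

A d-separation statement that does not involve $y$ is decided in $F-y$. For a statement that involves $y$, the ancestral set in Fact 1 is the whole vertex set. Its undirected graph is that of $F-y$ together with a clique on the block containing $y$.

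The undirected graph of $F-y$ joins exactly the pairs that are not d-separated by all its other vertices. It is therefore the same for $F'-y$. ∎

## E Proof of Theorem 4

**Part (a).** Every directed path from $t$ to $y$ in $G$ is a route. By Theorem 3(a), a route with a label other than $\star$ lies in a free channel.

**Part (b).** We have $\mathcal K(F)=\mathcal K(G)$. By Theorem 2, both $\beta_F$ and $\beta_G$ are certifiable. By Theorem 3(a), each respects the channels of both graphs. In particular, $\beta_F$ gives $\star$ to all routes in the confounded channel of $G$. It remains to find, in each free channel $K$ of $G$, one route to which $\beta_F$ gives $\tau$.

Take a shortest route $t=w_0,w_1,\dots,w_r=y$ in $K$. Since $K$ is free, the route is directed and $w_1$ is separable from $y$.

No two vertices $w_{j-1},w_{j+1}$ are adjacent in $H$. Otherwise $w_{j-1}\to w_{j+1}$ would give a shorter route in $K$. For $j=1$, this uses that $w_2$ would be linked to $w_1$. So consecutive vertices are inseparable, and each pair $w_{j-1},w_{j+1}$ is d-separated by a set that necessarily contains $w_j$. These statements also hold in $F$.

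In the closure of $F$, consecutive vertices are therefore adjacent. An edge between $t$ and $w_1$ cannot have an arrowhead at $t$, since Fact 2 would then make $w_1$ inseparable from $y$. Thus $t\to w_1$.

Suppose $w_{j-1}\to w_j$. An edge between $w_j$ and $w_{j+1}$ cannot have an arrowhead at $w_j$, since every set containing $w_j$ would then connect $w_{j-1}$ and $w_{j+1}$. Hence $w_j\to w_{j+1}$. By induction, the same sequence is a directed route for $F$.

This route has $\beta_G$-label $\tau$, so it lies in a free channel of $F$. Hence $\beta_F(w_1)=\tau$, as required.

**Part (c).** Let $\mathbf m$ be such a set. Condition (2) holds throughout $\mathcal K(G)$, so by Theorem 1 the labeling that defines $y_{\mathrm{via}\,\mathbf m}(\tau)$ is certifiable. It gives $\tau$ to every directed path from $t$ to $y$ in $G$. By part (a), so does $\beta_G$. Therefore $y_{\mathrm{free}}(\tau)$ is the outcome under $do(t=\tau)$. If (1) holds for the true children, take $\mathbf m=\mathbf b\cup\mathbf z$. ∎
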